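# On Temporal Extrapolation by Gradient Descent for Every Linear Teacher and Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent neural network (RNN) that is wider than its training sequences are long can fit them without extrapolating to longer ones. Gradient descent (GD) from a symmetric initialization is known to avoid such solutions, provided that the teacher is a positive sum of real exponentials and that training reaches zero loss. We relax both provisos. First, GD preserves signed versions of symmetry, and for every linear teacher and every choice of signs we find the exact training length at which zero loss forces extrapolation. In particular, one initialization scheme serves all teachers of order at most $N$ once the training length exceeds $4N$, however wide the student is. Second, for the teachers covered by earlier work we prove that zero loss is reached from almost every symmetric initialization, at every width above the teacher's order. This holds for plain GD when the training length is odd and the iterates stay bounded. For stable teachers it holds with no assumption on the trajectory or on parity, if singular values above one are penalized.

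## 1 INTRODUCTION

Recurrent models are routinely run on sequences longer than those they were trained on. When the width $d$ exceeds the training length $k$, the training data does not determine their behavior there. Any success must then be credited to the optimizer and its initialization.

Cohen-Karlik, Ben David, Cohen and Globerson [1] proved a result of this kind for linear RNNs with weights $(A,B,C)$. They considered a memoryless teacher, $k>2$, and an initialization with $A=A^\top$ and $B=C^\top$. They showed that if GD converges to zero loss, the limit extrapolates. The strongest extension we know of is [2]. It treats teachers of order $n$ when $k>2n$, provided they are *balanced*, meaning that the impulse response is $\sum_i w_ia_i^j$ with $a_i$ real and $w_i>0$.

These theorems leave two gaps. Balanced teachers exclude delays, complex poles and mixtures with weights of both signs, none of which a symmetric student can represent. In addition, reaching zero loss on a non-convex objective is assumed.

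For the first gap, we replace symmetry by the condition $A^\top=JAJ$, $C=B^\top J$, where $J$ is a diagonal matrix of signs. We show that GD preserves this condition. Under it, zero loss implies exact extrapolation if and only if
$$k\ \ge\ \min\{2(n+e)+1,\ n+d\},$$
where $e$ counts the pairs of opposite signs that $J$ has to spare after representing the teacher (Theorem 6.1). The teacher is arbitrary and may have complex, repeated or unstable poles. The guarantees of [1] and [2] correspond to $e=0$. Taking $N$ minus signs covers every teacher of order at most $N$ when $k>4N$.

For the second gap, we study the critical points of the loss. For balanced teachers and odd $k>2n$, every symmetric critical point of positive loss is a strict saddle as soon as $d>n$. This fails for even $k$. For stable teachers, a penalty that vanishes whenever $\|A\|_2\le1$ restores the property and also bounds the iterates. The result is an unconditional guarantee of convergence and exact extrapolation at every width $d>n$ (Theorem 7.3). For unbalanced teachers we prove less: GD succeeds from an open set of initializations, and for a suitable $J$ every bad critical point lies on a plateau that has an exit.

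Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 prove that the length above is sufficient and necessary. Section 6 derives the implicit bias, and Section 7 treats convergence to zero loss.

## 2 RELATED WORK

The closest works are [1] and [2]. We keep their two-step plan, which is to find a structure that GD preserves and then show that it forces extrapolation. In [2] the second step is a uniqueness theorem for the moments of a positive measure. That positivity is what confines both papers to balanced teachers.

Other studies of implicit bias in linear RNNs address the infinite-width kernel regime [3], harmful training examples [4], large learning rates [5] and margin maximization [6]. Hardt, Ma and Recht [7] prove convergence of projected stochastic GD in a canonical parametrization, under conditions on the teacher's characteristic polynomial. These works do not give exact extrapolation for general teachers when $d\ge k$.

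Signature-symmetric realizations are classical in systems theory [8]. The algebra of Sections 4 and 5 belongs to the theory of singular Hankel forms and indefinite moment problems [9, 10], where uniqueness under a bound on the number of negative squares is known. We give short direct proofs in the form we need. Our contribution in that part is to show that GD enforces such a bound by itself, and to deduce a sharp extrapolation theorem.

Section 7 is related to $H^2$ rational approximation of Stieltjes functions [11], which corresponds to $k=\infty$. For finite $k$ we use a classical property of reproducing kernels on the circle [12], together with the rule of signs. Escaping a critical point through an unused unit is a familiar idea in overparametrized models [13, 14]. The usual argument first moves that unit to a favorable location, or assumes that units are spread everywhere. For balanced teachers we show that an unused unit is already favorably placed, which is why one spare dimension suffices.

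## 3 LINEAR RNNS AND SIGNATURE SYMMETRY

We use the model of [1]. The student is $s_{t+1}=As_t+Bx_{t+1}$, $\hat y_t=Cs_t$, with $s_0=0$, $A\in\mathbb R^{d\times d}$ and $B,C^\top\in\mathbb R^d$. All entries of $\theta=(A,B,C)$ are trained.

The teacher is any nonzero system of the same form, with impulse response $h^*_j=C^*(A^*)^jB^*$. We take its dimension $n$, called its *order*, to be minimal. We write $q$ for the characteristic polynomial of $A^*$, whose roots are the *poles*. For inputs of length $k$ with $\mathbb E[\mathbf x\mathbf x^\top]=I_k$, the population loss is
$$\mathcal L(\theta)=\frac12\sum_{j=0}^{k-1}r_j^2,\qquad r_j=CA^jB-h_j^* .$$
The student *extrapolates* if $r_j=0$ for all $j\ge0$.

Let $H_t=(h^*_{i+j})_{0\le i,j<t}$. By minimality, $H_t$ has rank $n$ for every $t\ge n$. Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $H_n$, so that $n_++n_-=n$. Every $H_t$ with $t\ge n$ has the same two counts, since it contains $H_n$ and has the same rank. Balanced teachers have $n_-=0$.

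Let $J$ be diagonal, with $d_+$ entries equal to $1$ and $d_-=d-d_+$ entries equal to $-1$. We call $\theta$ **$J$-symmetric** if
$$A^\top=JAJ,\qquad C=B^\top J .$$
Such weights form a linear subspace. One can sample from it by drawing Gaussian $G$ and $B$, and setting $A=\frac12(G+JG^\top J)$ and $C=B^\top J$. For $J=I$ we simply say *symmetric*. Define
$$e=\min\{d_+-n_+,\ d_--n_-\},\qquad k^*=\min\{2(n+e)+1,\ n+d\}.$$

For $J$-symmetric weights, $A$ is self-adjoint with respect to the form $[u,v]=u^\top Jv$, and
$$CA^{i+j}B=[A^iB,A^jB]. \tag{1}$$
Conversely, take any real space with a nondegenerate symmetric form of inertia $(d_+,d_-)$, a self-adjoint operator and a vector. By Sylvester's law of inertia, they define $J$-symmetric weights in a suitable basis.

**Lemma 3.1.** *If $e\ge0$, some $J$-symmetric student extrapolates.*

*Proof.* Equip $V=\mathbb R[z]/(q)$ with the form $[f,g]=C^*f(A^*)g(A^*)B^*$. Its Gram matrix in the basis $1,z,\dots,z^{n-1}$ is $H_n$, so its inertia is $(n_+,n_-)$. Multiplication by $z$ is self-adjoint, and $[z^j,1]=h_j^*$. Take this operator and the vector $1$, and pad both with zeros on a space of inertia $(d_+-n_+,d_--n_-)$. ∎

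## 4 THE SIGNATURE DETERMINES A SUFFICIENT TRAINING LENGTH

Theorem 4.1 shows that sequences of length $k^*$ identify the teacher among $J$-symmetric students. The reason is that fitting them leaves room for only $n+e$ reachable dimensions.

**Theorem 4.1.** *Assume $e\ge0$ and $k\ge k^*$. Then every $J$-symmetric $\theta$ with $\mathcal L(\theta)=0$ extrapolates.*

*Proof.* Let $s$ be the dimension of $\operatorname{span}\{A^jB:j\ge0\}$, and let $g$ be the monic polynomial of degree $s$ with $g(A)B=0$. The sequence $(r_j)$ satisfies the linear recurrence with characteristic polynomial $gq$, and its first $k$ terms vanish. It therefore suffices to show $s+n\le k$. This is clear if $k\ge n+d$.

Otherwise $k\ge2(n+e)+1$. Put $t=n+e+1$ and $U=\operatorname{span}\{B,\dots,A^{t-1}B\}$. Since $2t-2\le k-1$, Equation (1) shows that the Gram matrix of these $t$ vectors is $H_t$. The form restricted to $U$ thus has $n_+$ positive directions, $n_-$ negative directions, and a radical of dimension $\dim U-n$.

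Hence $U$ has a subspace of dimension $n_-+\dim U-n$ on which the form is nonpositive. Such a subspace meets the positive coordinate subspace of $J$ trivially, so its dimension is at most $d_-$. In the same way $n_++\dim U-n\le d_+$. Therefore $\dim U\le n+e<t$, and the $t$ vectors are dependent. This gives $s\le n+e$, and so $s+n\le k$. ∎

## 5 SHORTER TRAINING SEQUENCES DO NOT SUFFICE

The length in Theorem 4.1 cannot be reduced for any teacher or any signature. Proposition 5.1 shows this by hiding a delay line behind the teacher's state.

**Proposition 5.1.** *Assume $e\ge0$ and $k<k^*$. Then some $J$-symmetric $\theta$ has zero loss and does not extrapolate.*

*Proof.* Write $k^*=2n+m$, where $m=\min\{2e+1,d-n\}$. Let $V$ be as in Lemma 3.1. By nondegeneracy there is $x\in V$ with $[z^j,x]=0$ for $0\le j<n-1$ and $[z^{n-1},x]=1$.

Suppose $m\ge1$. Let $W$ have basis $u_1,\dots,u_m$ and form $[u_i,u_j]=\sigma\,\mathbf 1\{i+j=m+1\}$, where $\sigma=\pm1$. The shift $Su_i=u_{i+1}$, $Su_m=0$, is self-adjoint.

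If $d_+-n_+=d_--n_-$, then $m=2e$ and $W$ has inertia $(e,e)$. Otherwise $m=2e+1$, and the inertia is $(e+1,e)$ or $(e,e+1)$ according to $\sigma$. In either case, for a suitable $\sigma$, the orthogonal sum $V\oplus W$ can be padded to inertia $(d_+,d_-)$. Define
$$A(f,w)=\big(zf+[w,u_1]\,x,\ \ Sw+[f,x]\,u_1\big),\qquad B=(1,0),$$
with zeros on the padding. Then $A$ is self-adjoint.

Expand $[A^jB,B]$ according to the steps at which the state passes between $V$ and $W$. The term with no passage is $h_j^*$. Any other nonzero term needs at least $n-1$ steps in $V$, a passage, $m-1$ steps in $W$, another passage, and at least $n-1$ final steps in $V$. So $r_j=0$ for $j<2n+m-1$. At $j=2n+m-1$ there is exactly one such term, and $r_j=\sigma$.

If $m=0$, use $Af=zf+[f,x]x$ and $B=1$ on $V$. The same expansion shows that the first nonzero residual is $r_{2n-1}=1$.

In both cases the first error is at lag $k^*-1\ge k$, which the loss does not see. ∎

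## 6 IMPLICIT BIAS FOR ARBITRARY TEACHERS

We now show that GD never leaves the $J$-symmetric subspace. Together with the last two sections, this extends Theorem 6.1 of [1] to every linear teacher.

**Theorem 6.1.** *Let the teacher be any linear system of order $n$. Assume $e\ge0$ and $k\ge\min\{2(n+e)+1,\ n+d\}$. If GD from a $J$-symmetric initialization converges to a minimizer of $\mathcal L$, then the limit extrapolates. For every smaller $k$ this statement is false.*

*Proof.* Consider the linear map
$$\tau(A,B,C)=(JA^\top J,\ JC^\top,\ B^\top J).$$
It is a signed permutation of the coordinates, hence orthogonal, and its fixed points are the $J$-symmetric weights. It preserves the impulse response, because
$$(B^\top J)(JA^\top J)^j(JC^\top)=(CA^jB)^\top .$$
Thus $\mathcal L\circ\tau=\mathcal L$, which gives $\nabla\mathcal L(\tau\theta)=\tau\nabla\mathcal L(\theta)$. The gradient at a $J$-symmetric point is therefore $J$-symmetric, and so are all iterates and their limit.

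The minimum of $\mathcal L$ is zero by Lemma 3.1, so Theorem 4.1 applies to the limit. For smaller $k$, the weights of Proposition 5.1 are a fixed point of GD that minimizes the loss and does not extrapolate. ∎

For a balanced teacher and $J=I$ we have $e=0$, which recovers the conditions $k>2$ of [1] and $k>2n$ of [2]. A one-step delay and a damped oscillator both have $n_+=n_-=1$, so one minus sign and $k=5$ suffice for them. The signs can also be chosen knowing only a bound on the order.

**Corollary 6.2.** *Let $d\ge2N$, $d_-=N$ and $k>4N$. Then the conclusion of Theorem 6.1 holds for every teacher of order at most $N$.*

*Proof.* We have $d_\pm\ge N\ge n_\pm$ and $e\le d_-=N$. So $e\ge0$ and $k^*\le4N+1$. ∎

**Remark 6.3.** The invariance argument applies to any differentiable loss that depends only on the impulse response, including minibatch losses. Since $\tau$ is a signed permutation, it also applies to momentum and Adam. A finite training set suffices if its inputs span $\mathbb R^k$, since zero empirical squared loss then implies $\mathcal L=0$.

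The hypothesis of Theorem 6.1 holds with positive probability under Gaussian $J$-symmetric initialization, by the following standard argument.

**Proposition 6.4.** *If $e\ge0$, there is a nonempty open subset of the $J$-symmetric subspace from which GD, with any sufficiently small step size, converges to zero loss.*

*Proof.* Take $\theta^*$ from Lemma 3.1. By Łojasiewicz's gradient inequality for analytic functions, $\|\nabla\mathcal L\|\ge c\mathcal L^\alpha$ on a ball around $\theta^*$, for some $c>0$ and $\alpha\in(0,1)$. For a small step size $\eta$, every step that starts in this ball satisfies $\mathcal L_t-\mathcal L_{t+1}\ge\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2$. By concavity,
$$\mathcal L_t^{1-\alpha}-\mathcal L_{t+1}^{1-\alpha}\ge\tfrac12c(1-\alpha)\|\theta_{t+1}-\theta_t\| .$$
So a trajectory starting close enough to $\theta^*$ stays in the ball and has finite length. Its limit is a critical point, where the gradient inequality forces $\mathcal L=0$. ∎

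## 7 REACHING ZERO LOSS AT EVERY WIDTH

We turn to the global behavior of GD. Critical points are conveniently described by the *residual polynomial* $p(z)=\sum_{j<k}r_jz^j$. At a $J$-symmetric point, differentiation gives
$$\nabla_B\mathcal L=Jp(A)B,\qquad \nabla_A\mathcal L=J\sum_{i+l\le k-2}r_{i+l+1}(A^iB)(A^lB)^\top. \tag{2}$$

We need two facts about polynomials, both proved in Appendix A. Roots are always counted with multiplicity.

**Lemma 7.1.** *Suppose $p\ne0$ and $(r_j)$ satisfies a linear recurrence whose real monic characteristic polynomial has degree $t$ and has $t'$ non-real roots. Then $p$ has at most $t+t'$ real roots.*

Write $\langle f,g\rangle=\sum_jf_jg_j$ for the inner product of coefficient vectors. Fix a real polynomial $\omega\neq0$ and an integer $M\ge0$. Let $K(z,a)$ be the symmetric reproducing kernel, of degree at most $M$ in each variable, defined by
$$\langle\omega f,\ \omega K(\cdot,a)\rangle=f(a)\qquad\text{whenever }\deg f\le M .$$

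**Lemma 7.2.** *(a) $K>0$ on $[-1,1]\times(-1,1)$. (b) If $M$ is even and all roots of $\omega$ are real, then $K>0$ on $\mathbb R^2$.*

### 7.1 Balanced Teachers

Here $J=I$ and $h_j^*=\int a^j\,d\mu^*(a)$, where $\mu^*$ is a positive measure with $n$ atoms. This is the teacher class of [2], and it contains that of [1]. Besides plain GD, we consider GD with the penalty
$$\Omega(A)=\lambda\sum_i\big(\sigma_i(A)^2-1\big)_+^3 ,$$
where the $\sigma_i$ are singular values and $\lambda>0$ is arbitrary.

The penalty has no effect while $\|A\|_2\le1$. It does not by itself select extrapolating solutions: the bad solution in Proposition 5.1 of [1] uses a permutation matrix, which has zero penalty. Below, "almost every" refers to Lebesgue measure on the symmetric subspace.

**Theorem 7.3.** *Let the teacher be balanced, and let $k>2n$ and $d>n$.*

*(i) Suppose $k$ is odd. For every compact set $\mathcal D$ there is $\eta_0>0$ with the following property. For each step size $\eta\in(0,\eta_0)$ and almost every symmetric initialization, if the iterates of GD on $\mathcal L$ stay in $\mathcal D$, then they converge to a solution that extrapolates.*

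*(ii) Suppose the teacher's poles lie in $(-1,1)$. For every $\Lambda>0$ there is $\eta_0>0$ with the following property. For each step size $\eta\in(0,\eta_0)$ and almost every symmetric initialization with $\mathcal L+\Omega\le\Lambda$, GD on $\mathcal L+\Omega$ converges to a solution that extrapolates.*

*Proof.* We first show that every critical point with positive loss has a direction of negative curvature, and then that GD avoids such points.

Let $F=\mathcal L+\Omega$, with $\lambda=0$ in case (i). The function $\Omega$ is semialgebraic and invariant under transposition. It is $C^2$ because it is the trace of a $C^2$ function of $A^\top A$ [15]. As in Theorem 6.1, $\nabla F$ is symmetric at symmetric points, so GD coincides with GD on the restriction of $F$ to the symmetric subspace. There $\Omega(A)=\operatorname{tr}\phi(A)$ and $\nabla\Omega(A)=\phi'(A)$, where $\phi(x)=\lambda(x^2-1)_+^3$.

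*The critical point equations.* Let $\theta$ be a symmetric critical point of $F$ with $p\ne0$. Let $\mu$ give each eigenvalue $y$ of $A$ the mass $w_y$, the squared norm of the projection of $B$ onto its eigenspace. Let $s$ be the number of atoms of $\mu$. Then $CA^jB=\int x^jd\mu$, so
$$\langle p,f\rangle=\int f\,d\mu-\int f\,d\mu^*\qquad(\deg f<k). \tag{3}$$
For an atom $y$, let $v_y$ be the normalized projection of $B$. Evaluating the gradients (2) along $v_y$ gives
$$p(y)=0,\qquad w_y\,p'(y)=-\phi'(y). \tag{4}$$

Suppose $\omega$ divides $p$ and vanishes at all atoms of $\mu$. Take $M=k-1-\deg\omega$, and apply (3) to $f=\omega K(\cdot,z)$. The left side is $(p/\omega)(z)$ and the integral against $\mu$ vanishes. Hence
$$p(z)=-\omega(z)\int\omega(a)K(z,a)\,d\mu^*(a). \tag{5}$$
Since $p\neq0$, the polynomial $\omega$ is nonzero at some pole of the teacher.

*The sign of $p$ in case (i).* Let $g=\prod_y(z-y)$, the product being over the atoms of $\mu$. By (4) we may take $\omega=g^2$. Then $M=k-1-2s$ is even, so (5) and Lemma 7.2(b) give
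$$p=-g^2u,\qquad u>0\text{ on }\mathbb R .$$
In particular, $p$ has $2s$ real roots.

*The sign of $p$ in case (ii).* Now let $g$ be the product over the atoms in $[-1,1]$, and $g_1$ the product over the others. By (4) we may take $\omega=g^2g_1$. Since $g_1(z)g_1(a)>0$ for $z,a\in[-1,1]$, Equation (5) and Lemma 7.2(a) give
$$p=-g^2u,\qquad u>0\text{ on }[-1,1].$$

It follows that $p<0$ immediately to the right of $1$. At an atom $y>1$, Equation (4) gives $p'(y)<0$, so $p$ is positive just before $y$ and negative just after it. Thus $p$ has a further root strictly between $y$ and the preceding atom in $(1,\infty)$, or between $1$ and $y$ if there is no such atom. The same holds to the left of $-1$. Again $p$ has at least $2s$ real roots.

*Negative curvature.* The sequence $(r_j)$ satisfies a recurrence of degree $s+n$ with only real characteristic roots. Lemma 7.1 gives $2s\le s+n$, and so $s\le n<d$.

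The span of the $v_y$ is $A$-invariant and has dimension $s$. Its orthogonal complement therefore contains a unit eigenvector $v$ of $A$, with some eigenvalue $x$. By (2), $(\nabla_A\mathcal L)v=0$, so criticality gives $\phi'(x)=0$. In case (ii) this means $|x|\le1$. In both cases $u(x)>0$. There are two possibilities.

- If $x$ is not an atom, then $p(x)<0$. Adding $tv$ to both $B$ and $C^\top$ adds $t^2\delta_x$ to $\mu$. This changes $F$ by $t^2p(x)+O(t^4)$.
- If $x$ is an atom, then $p''(x)=-2g'(x)^2u(x)<0$. Adding $t(vv_x^\top+v_xv^\top)$ to $A$ splits this atom into two equal halves at $x\pm t$. This changes $\mathcal L$ by $\frac12w_xp''(x)t^2+O(t^4)$, and $\Omega$ by $O(|t|^3)$.

Either way, the Hessian of $F$ on the symmetric subspace has a negative eigenvalue.

*The dynamics.* We use two published results. Let a function on a Euclidean space be $C^2$, semialgebraic and bounded below, with Hessian norm at most $\beta$, and let $0<\eta<1/\beta$. Then every bounded GD sequence converges to a critical point [16]. Moreover, the initial points from which GD converges to a critical point with a negative Hessian eigenvalue form a null set [17].

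Given a compact $\mathcal D$, multiply $F$ by a compactly supported $C^2$ semialgebraic cutoff that equals one near $\mathcal D$. Both results apply to the product, and trajectories that stay in $\mathcal D$ are unchanged. So for small $\eta$ and almost every initialization, such a trajectory converges to a point with $p=0$. This point extrapolates by Theorem 4.1 with $e=0$, which proves (i).

For (ii), let $\mathcal D$ be the set of symmetric points with $F\le\Lambda$. It is compact, since $\Omega$ bounds $A$ and $\|B\|^2=CB\le h_0^*+\sqrt{2\Lambda}$. Let $\beta'$ bound the gradient and Hessian of $F$ within distance one of $\mathcal D$. For $\eta<1/\beta'$, a step from $\mathcal D$ has length at most one and does not increase $F$. So the iterates stay in $\mathcal D$, and the previous paragraph applies. ∎

The parity condition in (i) and the penalty in (ii) cannot simply be omitted.

**Proposition 7.4.** *Let $k\ge4$ be even, and let $h_j^*=a^j$ with $0<a<1$. At every width there is a nonempty open set of symmetric initializations from which GD on $\mathcal L$, with any sufficiently small step size, converges to a point with $B=C^\top=0$.*

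*Proof.* At $(A,B,C)=(-\frac2aI,0,0)$ we have $p(A)=\frac13(2^k-1)I\succeq5I$. So there are a symmetric neighborhood of this point and a constant $\beta$ such that, throughout the neighborhood, $I\preceq p(A)\preceq\beta I$ and $\|\nabla_A\mathcal L\|\le\beta\|B\|^2$.

Let $\eta\le1/\beta$. While the iterates remain in the neighborhood, $\|B_{t+1}\|\le(1-\eta)\|B_t\|$, and $A$ travels a total distance of at most $\beta\|B_0\|^2$. A trajectory that starts close enough therefore never leaves, and it converges with $B_t\to0$. ∎

### 7.2 Arbitrary Teachers

For general teachers we prove a weaker property of the landscape. A critical point with positive loss can use only about $5k/12$ directions of either sign, while Theorem 6.1 allows almost $k/2$ minus signs. Between these two values, minimizers extrapolate and bad critical points have unused directions of both signs.

**Theorem 7.5.** *Let $k>16N+7$, $d_-=\lfloor(k-1)/2\rfloor-N$ and $d\ge2d_-$. Let the teacher be any linear system of order $n\le N$. Then every $J$-symmetric critical point of $\mathcal L$ either extrapolates, or is joined by a continuous $J$-symmetric path of constant loss to a point that is not a local minimum in that subspace.*

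*Proof.* We have $0\le e\le d_-$ and $2(n+d_-)<k$. So Theorem 4.1 handles critical points with $p=0$. Assume $p\ne0$.

Let $U=\operatorname{span}\{A^jB:j\ge0\}$ have dimension $s$, and let $g$ be monic of degree $s$ with $g(A)B=0$. We claim that $g^2$ divides $p$, which is trivial if $s=0$. By (2), $p=gf$ for some $f$. Also by (2), the polynomial
$$\frac{p(x)-p(y)}{x-y}=\frac{g(x)-g(y)}{x-y}f(y)+g(x)\frac{f(x)-f(y)}{x-y}$$
vanishes modulo $g(x)$ and $g(y)$. The coefficient of $x^{s-1}$ in the first summand is $f(y)$, so $g$ divides $f$. This proves the claim and gives $2s\le k-1$.

Let $\rho$ be the number of real roots of $g$. Lemma 7.1, applied with $gq$, gives $2\rho\le(s+n)+(s-\rho+n)$. That is, $\rho\le\frac23(s+n)$.

From now on, orthogonality refers to $[\cdot,\cdot]$. The radical $U_0=U\cap U^\perp$ is $A$-invariant. The quotient $U/U_0$ carries a nondegenerate form, of inertia $(s_+,s_-)$ say, for which the induced operator is self-adjoint.

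The generalized eigenspaces of this operator for eigenvalues in the open upper half-plane span a subspace on which the Hermitian extension of the form vanishes. That subspace has dimension at most $\min(s_+,s_-)$, so at least $|s_+-s_-|$ eigenvalues are real. The characteristic polynomial on $U/U_0$ divides $g$, and hence $|s_+-s_-|\le\rho$. Therefore
$$\max(s_+,s_-)\le\frac{s+\rho}2\le\frac{5(k-1)+4n}{12}<d_-\le d_+ ,$$
where the strict inequality follows from $k>16N+7$.

It remains to build the path. Choose a subspace $U_0'$ on which the form vanishes and which pairs nondegenerately with $U_0$. Put $E=(U_0\oplus U_0')^\perp$, so that $U_0^\perp=U_0\oplus E$. In the decomposition $U_0\oplus E\oplus U_0'$, the operator $A$ is block upper triangular and $B\in U_0\oplus E$.

The map $Q_t=\operatorname{diag}(tI,I,t^{-1}I)$ preserves the form. So $(Q_tAQ_t^{-1},Q_tB)$ defines $J$-symmetric weights with the same impulse response, and these weights converge as $t$ decreases from $1$ to $0$. At the limit, the reachable space is the projection of $U$ to $E$, which is isometric to $U/U_0$. Its orthogonal complement $W$ is invariant and has inertia $(d_+-s_+,d_--s_-)$, with both entries positive.

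Choose $x\in\mathbb R$ with $p(x)\ne0$, and move $A|_W$ linearly to $xI$. The impulse response again stays the same. Finally, choose $v\in W$ with $[v,v]=-\operatorname{sign}p(x)$. Replacing $B$ by $B+tv$, and $C$ accordingly, changes the loss by $-t^2|p(x)|+O(t^4)$. ∎

## 8 CONCLUSIONS

The extrapolation phenomenon found in [1] does not depend on the teacher being memoryless or balanced. GD preserves a signature, and with few enough minus signs the required training length is independent of the width. We determined that length exactly for every linear teacher. For balanced teachers, one spare state dimension is enough to replace the assumption of convergence to zero loss by a proof, either for bounded trajectories at odd lengths or, for stable teachers, under a stability penalty.

Two limitations remain. For unbalanced teachers we have not proved global convergence: Theorem 7.5 shows that every bad plateau has an exit, but not that GD finds it. Also, like [1] and [2], our exact results need an initialization in a linear subspace, and they do not cover independently drawn weights.

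# Supplementary Material

## A Proofs of Lemmas 7.1 and 7.2

We use de Gua's classical rule: *if a real polynomial $P$ has $c$ consecutive zero coefficients, with a nonzero coefficient somewhere on each side, then it has at least $2\lfloor c/2\rfloor$ non-real roots.*

The rule follows from Descartes' rule applied to $P(z)$ and $P(-z)$. Two adjacent nonzero terms whose exponents differ by $\delta$ contribute $\delta$ to the number of nonzero roots. They contribute one sign change in total if $\delta$ is odd, and at most two if $\delta$ is even.

*Proof of Lemma 7.1.* We may assume $\deg p>t$. Let $\chi$ be the characteristic polynomial, and put $\tilde\chi(z)=z^t\chi(1/z)$, so that $\tilde\chi(0)=1$. By the recurrence, the coefficients of $z^t,\dots,z^{k-1}$ in $P=\tilde\chi p$ vanish.

The lowest nonzero term of $P$ has degree at most $k-1$, so it lies below this gap. The highest has degree greater than $t$, so it lies above the gap. Hence $P$ has at least $k-t-1$ non-real roots, of which $t'$ belong to $\tilde\chi$. Thus $p$ has at most $(k-1)-(k-t-1-t')=t+t'$ real roots. ∎

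*Proof of Lemma 7.2.* We have $K(a,a)>0$ for all real $a$, and both domains are connected. So it suffices to show that $K$ does not vanish on them.

(a) This part is classical [12]. Let $|x|\le1$ and $|a|<1$, and suppose that $K(z,x)=(z-a)f(z)$. Put $f_1(z)=(1-az)f(z)$, which has degree at most $M$.

On the unit circle $|1-az|=|z-a|$, so Parseval's identity gives $\|\omega f_1\|=\|\omega K(\cdot,x)\|$. Also $|f_1(x)|\ge K(x,x)$, because
$$(1-ax)^2-(x-a)^2=(1-a^2)(1-x^2)\ge0 .$$
Equality therefore holds in the Cauchy–Schwarz bound
$$|f_1(x)|\le\|\omega f_1\|\,\|\omega K(\cdot,x)\|=K(x,x).$$
So $1-az$ is proportional to $z-a$. This forces $a^2=1$, a contradiction.

(b) Multiplication by $z$ preserves the inner product, so we may assume $\omega(0)\ne0$. Let $D=\deg\omega$ and $\tilde\omega(z)=z^D\omega(1/z)$. Fix $a\in\mathbb R$, and put $f=K(\cdot,a)$. If $f$ is constant there is nothing to prove, so assume $\deg f\ge1$.

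For $0\le j\le M$, the coefficient of $z^{D+j}$ in $\omega\tilde\omega f$ is $\langle\omega f,\omega z^j\rangle=a^j$. Hence the $M$ coefficients of $z^{D+1},\dots,z^{D+M}$ vanish in
$$P=(1-az)\,\omega\,\tilde\omega\,f .$$
The lowest nonzero term of $P$ has degree at most $M$, so it lies below the gap. The highest has degree greater than $D$, so it lies above the gap.

Since $M$ is even, $P$ has at least $M$ non-real roots. The first three factors have only real roots, so all the non-real ones belong to $f$. As $\deg f\le M$, the polynomial $f$ has no real root. ∎
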